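# Uncoupled two-level atoms with a single dissipative channel are universal for approximate state generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Petersen and Woolley showed that uncoupled harmonic oscillators sharing a single dissipative channel can stabilize a pure Gaussian state only if it factors into one- and two-mode states. We study the same two constraints for two-level atoms. The Hamiltonian consists of static single-atom drives and detunings, and there is one collective decay operator with individually chosen coupling strengths. We show that a unique steady state that is exactly pure must again factor into single atoms and pairs. This restriction disappears when a small error and auxiliary atoms, subject to the same constraints, are allowed. The output of any circuit with $s$ gates on $n$ qubits is generated with fidelity $1-\epsilon$ as part of a unique, nearly pure steady state. The number of atoms and the convergence time are polynomial in $n$, $s$ and $1/\epsilon$. As a consequence, predicting the dynamics of such systems is BQP-complete.

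**Keywords:** Reservoir engineering, Single dissipative channel, Non-interacting Hamiltonian, Driven Dicke model, Dissipative quantum computation.

## 1. Introduction

The aim of reservoir engineering is to design a time-independent open system that relaxes to a prescribed quantum state. Without structural restrictions this is always possible [1, 2], and for pure Gaussian states all linear solutions are known [3]. Verstraete, Wolf and Cirac [4] showed that a steady state can even encode an arbitrary quantum computation. Later universality results use damped auxiliary qubits [5], purely dissipative generators [6] or translation invariant chains [7]. These constructions rely on Hamiltonian terms or coupling operators that act jointly on several subsystems.

Ma, Petersen and Woolley [8] asked what remains possible when the Hamiltonian contains no interactions and there is only one dissipative channel. For linear quantum systems they found all the pure states that can be generated. Each is a product of one- and two-mode states. Richer families have been obtained with one channel by putting interactions back into the Hamiltonian. Examples are oscillator networks [9], cascaded atoms [10], and spin ensembles with chiral exchange [11]. Chu et al. [11] ask how wide a variety of states collective loss can stabilize, and they construct an explicit family. To our knowledge, no universality result was known under both constraints of [8].

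In this paper, we keep both constraints and replace the oscillators by two-level atoms. The result is Dicke's model of collective decay [12], with static local fields and unequal couplings. We prove that it can generate every multi-qubit state to any accuracy, if auxiliary atoms are allowed to join the same channel. The cost is polynomial in the circuit size of the state and in the inverse error. We also prove that at zero error the pairing restriction of [8] still holds.

The idea is that a strongly coupled atom changes the response of the channel at its own frequency. It can suppress a transition, set its rate, or turn dissipation into a nearly coherent interaction. We use such filter atoms to make one excitation circulate among other atoms. The excitation acts as a clock, and the field that it radiates into the channel drives the target atoms through the required circuit.

Section 2 collects basic facts, and Section 3 states the constraints. Section 4 proves the main results. Section 5 gives examples, and Section 6 concludes.

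*Notation.* All Hilbert spaces are finite dimensional, except in Remark 2. For an atom, $a=|0\rangle\langle1|$, $\hat n=a^\dagger a$, $\sigma^x=a+a^\dagger$ and $\sigma^y=i(a^\dagger-a)$. The symbol $\|\cdot\|$ denotes the operator norm of an operator and the diamond norm of a map on operators. The trace norm is $\|\cdot\|_1$. Constants in $O(\cdot)$ are absolute.

## 2. Preliminaries

A Lindbladian is a map of the form
$$
\mathcal L=-i[H,\cdot]+\sum_l\mathcal D[L_l],\qquad \mathcal D[L]\rho=L\rho L^\dagger-\tfrac12\{L^\dagger L,\rho\},
$$
with $H=H^\dagger$. We have $\|e^{t\mathcal L}\|=1$ for $t\ge0$, and $\|\mathcal D[L]\|\le2\|L\|^2$. For Lindbladians $\mathcal L,\mathcal L'$ and any linear map $\mathcal E$ between their operator spaces, Duhamel's formula gives
$$
\|e^{t\mathcal L}\mathcal E-\mathcal E e^{t\mathcal L'}\|\le t\,\|\mathcal L\mathcal E-\mathcal E\mathcal L'\|. \tag{1}
$$
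We also use the Lie–Trotter estimate for Lindbladians,
$$
\Big\|\Big(\prod_l e^{t\mathcal L_l/k}\Big)^k-e^{t\sum_l\mathcal L_l}\Big\|\le \frac{t^2}{k}\Big(\sum_l\|\mathcal L_l\|\Big)^2. \tag{2}
$$

The following is the nilpotent case of [1, Theorem 1].

**Lemma 1.** Let $\mathcal L=-i[H,\cdot]+\mathcal D[L]$ with $L$ nilpotent. Then $|\psi\rangle\langle\psi|$ is a steady state if and only if $L\psi=0$ and $\psi$ is an eigenvector of $H$.

**Definition 1.** Let $\Psi$ be a rank-one projector. A Lindbladian $\mathcal L$ *$(T,\epsilon)$-generates* $\Psi$ if $\operatorname{tr}(\Psi e^{T\mathcal L}\rho)\ge1-\epsilon$ for every state $\rho$.

Since $\rho$ is arbitrary, the same inequality then holds at every time $t\ge T$.

**Lemma 2.** Suppose $\mathcal L$ $(T,\epsilon)$-generates $\Psi$, with $\epsilon\le1/16$. Then $\mathcal L$ has a unique steady state $\rho_\infty$. It satisfies $\operatorname{tr}(\Psi\rho_\infty)\ge1-\epsilon$, and $\|e^{t\mathcal L}\rho-\rho_\infty\|_1\le2^{1-\lfloor t/T\rfloor}$ for every state $\rho$.

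*Proof.* Every output state of $e^{T\mathcal L}$ is within $2\sqrt\epsilon\le1/2$ of $\Psi$ in trace norm. A traceless Hermitian operator of trace norm $2$ is a difference of two states. Hence $e^{T\mathcal L}$ reduces the trace norm of such operators by a factor of at least $2$. A steady state exists in finite dimensions, and the claims follow. ∎

## 3. Constraints

We consider $N$ atoms with Lindbladian $\mathcal L=-i[H,\cdot]+\mathcal D[L]$, subject to two constraints.

① The Hamiltonian is time independent and contains no interactions:
$$
H=\sum_{j=1}^N\big(\Delta_j\hat n_j+\Omega_ja_j^\dagger+\bar\Omega_ja_j\big),\qquad \Delta_j\in\mathbb R,\ \ \Omega_j\in\mathbb C .
$$

② There is a single dissipative channel, which describes collective decay:
$$
L=\sum_{j=1}^Ng_ja_j,\qquad g_j>0 .
$$

Up to a constant, ① allows any sum of single-atom Hamiltonians, so $H$ is diagonal in a product basis. The model describes atoms coupled to one strongly damped cavity mode, in the frame of a single-frequency drive. There is no measurement or feedback, and the initial state is arbitrary.

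**Remark 1.** It suffices to construct a system satisfying ① with $L=z+L'$, where $z\in\mathbb C$ and $L'$ is a sum of nonzero nilpotent operators, one on each atom. Indeed,
$$
\mathcal D[z+L']=\mathcal D[L']+\tfrac12[\bar zL'-zL'^\dagger,\cdot],
$$
and the last term can be absorbed into $H$ without violating ①. Moreover, every nonzero nilpotent $2\times2$ matrix is unitarily equivalent to $ga$ with $g>0$.

**Remark 2.** Auxiliary oscillators cannot make the linear systems of [8] universal. Consider the covariance matrix $V$ of $n$ target modes in such a system. The target block of the Lyapunov equation has the form familiar from covariance control [13]:
$$
AV+VA^\top+BF^\top+FB^\top=0,\qquad B,F\in\mathbb R^{2n\times2}.
$$
Here $A$ is the skew-symmetric matrix of the $n$ free oscillations, and $B$ is their coupling to the channel. Strict stability requires $(A,B)$ to be controllable, so the eigenvalues of $A$ have multiplicity at most two. For fixed $A,B,F$, the solutions therefore form a set of dimension at most $4n$. All attainable $V$, and their limits, lie in a semialgebraic set of dimension at most $13n$. Pure Gaussian covariance matrices form a manifold of dimension $n(n+1)$, which is larger for $n\ge13$.

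## 4. Universality

We first prove two technical lemmas. Both are quantitative forms of known limiting procedures: the rotating wave approximation [14] and adiabatic elimination [15]. We include proofs because we need bounds that do not depend on the Hilbert space dimension.

**Lemma 3.** Let $\mathcal K=-i[K,\cdot]$ with $K=K^\dagger$, and let $\mathcal S=\sum_{l=0}^p\mathcal S_l$ be a Lindbladian. Suppose that $[\mathcal K,\mathcal S_0]=0$, and that $[\mathcal K,\mathcal S_l]=i\nu_l\mathcal S_l$ with real $|\nu_l|\ge\nu>0$ for $l\ge1$. Put $b=\sum_{l\ge0}\|\mathcal S_l\|$. Then $\mathcal S_0$ is a Lindbladian and
$$
\|e^{t(\mathcal K+\mathcal S)}-e^{t\mathcal K}e^{t\mathcal S_0}\|\le 2b(1+tb)/\nu .
$$

In particular, let $\mathcal S=-i[H',\cdot]+\mathcal D[\sum_\mu L_\mu]$. Suppose that $[K,H']=0$ and $[K,L_\mu]=-\omega_\mu L_\mu$, where the real numbers $\omega_\mu$ are at least $\nu$ apart. Then the bound holds with
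$$
\mathcal S_0=-i[H',\cdot]+\sum_\mu\mathcal D[L_\mu],\qquad b\le2\|H'\|+2\Big(\sum_\mu\|L_\mu\|\Big)^2 .
$$

*Proof.* The map $\mathcal S_0$ is the long-time average of the Lindbladians $e^{u\mathcal K}\mathcal Se^{-u\mathcal K}$, so it is a Lindbladian. Put $\mathcal Q=\sum_{l\ge1}i\mathcal S_l/\nu_l$. Then $\|\mathcal Q\|\le b/\nu$ and
$$
(\mathcal K+\mathcal S)(1+\mathcal Q)-(1+\mathcal Q)(\mathcal K+\mathcal S_0)=\mathcal S\mathcal Q-\mathcal Q\mathcal S_0 .
$$
Apply (1) with $\mathcal E=1+\mathcal Q$. For the second statement, the cross term $\rho\mapsto L_\mu\rho L_{\mu'}^\dagger-\frac12\{L_{\mu'}^\dagger L_\mu,\rho\}$ has frequency $\omega_\mu-\omega_{\mu'}$. ∎

The next lemma describes the effect of a filter atom. For $\theta\in[0,1]$, put $\Gamma_\theta=\frac{i\theta}{2(1+i\theta)}$ and define
$$
\begin{aligned}
\mathcal G_\theta[Y]\rho&=\Gamma_\theta[Y\rho,Y^\dagger]+\bar\Gamma_\theta[Y,\rho Y^\dagger]\\
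&=\frac{\theta^2}{1+\theta^2}\,\mathcal D[Y]\rho-\frac{i\theta}{2(1+\theta^2)}\,[Y^\dagger Y,\rho].
\end{aligned}\tag{3}
$$
Thus $\mathcal G_0=0$, and $\mathcal G_\theta$ is nearly Hamiltonian for small $\theta>0$.

**Lemma 4.** Let $\mathcal M$ be a Lindbladian on a space $\mathcal H$, let $Y_1,\dots,Y_p$ be operators on $\mathcal H$, and let $\theta_l\in[0,1]$. Attach $p$ new atoms with lowering operators $f_l$, and put
$$
\mathcal L=\mathcal M+\sum_l\Big(\mathcal D[Y_l+gf_l]-\frac{i\theta_lg^2}{2}[f_l^\dagger f_l,\cdot]\Big),\qquad
\mathcal L'=\mathcal M+\sum_l\mathcal G_{\theta_l}[Y_l].
$$
Let $\mathcal J\sigma=\sigma\otimes|\mathbf 0\rangle\langle\mathbf 0|$, where $|\mathbf 0\rangle$ is the ground state of the new atoms, and let $\operatorname{tr}_f$ be the trace over them. Then, for $g,t\ge1$,
$$
\|e^{t\mathcal L}-\mathcal Je^{t\mathcal L'}\operatorname{tr}_f\|\le Ct/\sqrt g ,
$$
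where $C$ is bounded by a fixed polynomial in $p+\|\mathcal M\|+\sum_l\|Y_l\|$.

*Proof.* Below, $C$ denotes various quantities with such a bound. Write $\mathcal L=g^2\mathcal F+g\mathcal V+\mathcal S$, where
$$
\begin{aligned}
\mathcal F&=\sum_l\big(\mathcal D[f_l]-\tfrac{i\theta_l}{2}[f_l^\dagger f_l,\cdot]\big),\qquad \mathcal S=\mathcal M+\sum_l\mathcal D[Y_l],\\
\mathcal V\rho&=\tfrac12\sum_l\big([f_l\rho,Y_l^\dagger]+[f_l,\rho Y_l^\dagger]+[Y_l\rho,f_l^\dagger]+[Y_l,\rho f_l^\dagger]\big).
\end{aligned}
$$
Put $\mathcal P=\mathcal J\operatorname{tr}_f$. The atoms decay independently under $\mathcal F$, so $\|e^{u\mathcal F}-\mathcal P\|=O(pe^{-u/2})$. Hence $\mathcal R=-\int_0^\infty(e^{u\mathcal F}-\mathcal P)\,du$ has norm $O(p)$ and satisfies $\mathcal F\mathcal R=1-\mathcal P$.

Let $|l\rangle=f_l^\dagger|\mathbf 0\rangle$ and $\zeta_l=(1+i\theta_l)/2$. Direct calculation gives $\mathcal F(|l\rangle\langle\mathbf 0|)=-\zeta_l|l\rangle\langle\mathbf 0|$ and
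$$
\mathcal V\mathcal J\sigma=-\tfrac12\sum_l\big(Y_l\sigma\otimes|l\rangle\langle\mathbf 0|+\sigma Y_l^\dagger\otimes|\mathbf 0\rangle\langle l|\big).
$$
In particular $\mathcal P\mathcal V\mathcal J=0$. Put $\mathcal J_1=-\mathcal R\mathcal V\mathcal J$. It is given by the last formula with the two terms divided by $\zeta_l$ and $\bar\zeta_l$, respectively. Therefore
$$
\operatorname{tr}_f\mathcal V\mathcal J_1\sigma=-\sum_l\Big(\frac{[Y_l\sigma,Y_l^\dagger]}{4\zeta_l}+\frac{[Y_l,\sigma Y_l^\dagger]}{4\bar\zeta_l}\Big).
$$
Since $\frac12-\frac1{4\zeta_l}=\Gamma_{\theta_l}$, we obtain $\mathcal S\mathcal J+\mathcal P\mathcal V\mathcal J_1=\mathcal J\mathcal L'$.

Now put $\mathcal E=\mathcal J+g^{-1}\mathcal J_1-g^{-2}\mathcal R\mathcal V\mathcal J_1$. The terms of order $g^2$, $g$ and $1$ in $\mathcal L\mathcal E-\mathcal E\mathcal L'$ vanish. By (1),
$$
\|e^{u\mathcal L}\mathcal J-\mathcal Je^{u\mathcal L'}\|\le C(1+u)/g\qquad(u\ge0).
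$$
For $t_0=g^{-3/2}$, estimate (1) also gives
$$
\|e^{t_0\mathcal L}-\mathcal P\|\le t_0\|g\mathcal V+\mathcal S\|+O(pe^{-\sqrt g/2})\le C/\sqrt g .
$$
Combine these bounds with $u=t-t_0$, and use $\|e^{t_0\mathcal L'}-1\|\le Ct_0$. ∎

We now begin the construction. Fix a state $\psi$ prepared from $|0\rangle^{\otimes n}$ by $s$ single-qubit and CNOT gates, and fix $0<\delta\le1/2$. We write poly for a quantity bounded by a fixed polynomial in $n$, $s$ and $1/\delta$.

The construction makes a fixed number of successive choices of parameters. "Sufficiently large" always means larger than a fixed polynomial in the earlier positive parameters and their reciprocals. Hence all parameters can be taken to be poly. Within an estimate, poly never depends on the parameter being chosen.

The *register* consists of the target atoms $1,\dots,n$ and an extra atom $0$. Put $\Psi_0=|0\rangle\langle0|\otimes|\psi\rangle\langle\psi|$. We first assume that a time-dependent field $\alpha$ is available in the channel. Individual atoms are addressed through their unequal couplings, as in ensemble control [16].

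**Lemma 5.** There exist $\theta\in(0,1]$, an operator $X=\sum_{j=0}^nx_ja_j$ with $x_j>0$, a time $T\ge1$, and pairs $(\alpha_l,t_l)\in\mathbb C\times(0,\infty)$ for $l=1,\dots,r$, with the following properties. Put
$$
\mathcal A(\alpha)=\mathcal G_\theta[X+\alpha],\qquad \Phi=e^{t_r\mathcal A(\alpha_r)}\cdots e^{t_1\mathcal A(\alpha_1)} .
$$

(i) $\|\Phi\rho-\Psi_0\|_1\le\delta$ for every state $\rho$.

(ii) $\sum_lt_l\le\delta^2T$.

(iii) $\|e^{t\mathcal A(0)}\Psi_0-\Psi_0\|_1\le\delta$ for $0\le t\le T$.

The numbers $r$, $T$, $x_j$, $|\alpha_l|$ and $1/t_l$ are poly.

*Proof.* Let $q>n$ be an integer. Put $\kappa_0=q^4$, $\kappa_j=j$ for $j\ge1$, and
$$
\theta=q^{-5},\qquad T=q^7,\qquad \tilde X=q^{-4}\sum_{j=0}^n\kappa_ja_j,\qquad X=\sqrt{2(1+\theta^2)/\theta}\;\tilde X .
$$
By (3), $\mathcal A(0)=-i[\tilde X^\dagger\tilde X,\cdot]+2\theta\mathcal D[\tilde X]$. Up to a map of norm $O(n^4q^{-8})$, this equals
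$$
-i[\hat n_0,\cdot]-iq^{-4}\sum_{j=1}^nj\,[a_0^\dagger a_j+a_j^\dagger a_0,\cdot]+2\theta\mathcal D[a_0].
$$

*Waiting.* Apply Lemma 3 with $K=\hat n_0$, $\nu=1$ and $b=O(n^2q^{-4})$. Together with (1), it gives
$$
\|e^{t\mathcal A(0)}-e^{-it[\hat n_0,\cdot]}e^{2\theta t\mathcal D[a_0]}\|=O(n^4/q)\qquad(t\le T).
$$
This proves (iii) for sufficiently large $q$. It also shows that waiting for a time $q^6$ resets atom $0$ to $|0\rangle$ and leaves the other atoms unchanged, with error $O(n^4/q)$.

*Two-atom gates.* Suppose for the moment that arbitrary instantaneous single-atom unitaries are available, and that we may add $\hat n_j$ to the Hamiltonian. Apply Lemma 3 with $K=\hat n_0+\hat n_j$. Only the $j$th exchange term survives. Over the time $\pi q^4/(2j)$, damping contributes an error $O(1/q)$. Up to single-atom phases and an error $O(n^4/q)$, the evolution is therefore the iSWAP gate on atoms $0$ and $j$.

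Two iSWAP gates and single-atom unitaries give a CNOT gate [17], and three CNOT gates give a swap. So we can reset the whole register, by repeatedly resetting atom $0$ and swapping it with a target atom. We can then run the circuit for $\psi$, routing its CNOT gates through atom $0$. This uses $n+1$ resets and $O(n+s)$ iSWAP gates. Fix $q$ so large that the total error is at most $\delta/2$ and the total duration is at most $\delta^2T-1$.

*Single-atom operations.* It remains to realize the operations assumed above. By (3),
$$
\mathcal A(\alpha)=\mathcal A(0)+[\bar zX-zX^\dagger,\cdot],\qquad z=\Gamma_\theta\alpha. \tag{4}
$$
Let $S_x=\frac12\sum_j\kappa_j\sigma_j^x$, and define $S_y$ similarly. By (1) and (4), a pulse of length $\tau$ and suitable amplitude implements $e^{-i\varphi S_x}$ or $e^{-i\varphi S_y}$ with error at most $\tau\|\mathcal A(0)\|$. The amplitude satisfies $|\alpha|\le\mathrm{poly}\cdot|\varphi|/\tau$.

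Put $Q=2q^4+1$ and $\varphi_l=2\pi l/Q$. The $\kappa_j$ are distinct integers between $1$ and $q^4$. Orthogonality of the discrete sines and cosines therefore gives
$$
\sum_{l=0}^{Q-1}\cos(\kappa_j\varphi_l)\,e^{-i\varphi_lS_x}S_y\,e^{i\varphi_lS_x}=\frac{Q\kappa_j}{4}\,\sigma_j^y .
$$
The same identity holds with $x$ and $y$ exchanged. By (2) and the Euler angle decomposition, poly many pulses approximate any single-atom unitary to any prescribed inverse polynomial accuracy. By (2) again, the additional Hamiltonian $\hat n_j$ is obtained by alternating short waits with phase gates.

Choose the numbers of Trotter steps, and then $1/\tau$, sufficiently large. The additional error is then at most $\delta/2$, and the additional duration is at most $1$. ∎

Next we replace the time-dependent field by a clock that runs through a cycle. Dissipative timers were used to order quantum operations in [18]. Our clock rests most of the time, and occasionally prepares the register afresh.

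**Lemma 6.** There exist an even $M=\mathrm{poly}$ and numbers $b_k\in\mathbb C$, $\lambda_k>0$ of size poly, for even $k\in\mathbb Z_M$, with the following property. Let $R$ be sufficiently large, and put $b_k=R$ and $\lambda_k=R^{3/2}$ for odd $k$. Let $\{\phi_k\}$ be an orthonormal basis of $\mathbb C^M$, and let $H_d$ be any Hamiltonian on $\mathbb C^M$ that is diagonal in this basis. Then
$$
\mathcal L_1=\mathcal G_\theta\Big[X+\sum_kb_k|\phi_k\rangle\langle\phi_k|\Big]+\sum_k\lambda_k\mathcal D\big[|\phi_{k+1}\rangle\langle\phi_k|\big]-i[H_d,\cdot]
$$
$(T,9\delta)$-generates $\Psi_0\otimes|\phi_0\rangle\langle\phi_0|$.

The odd levels do no useful work here. They will provide large transition matrix elements in Lemma 7.

*Proof.* The diagonal blocks $\rho_k=\langle\phi_k|\rho|\phi_k\rangle$ satisfy
$$
\dot\rho_k=\mathcal A(b_k)\rho_k-\lambda_k\rho_k+\lambda_{k-1}\rho_{k-1}.
$$
They are therefore averages over a classical Markov chain that jumps from $k$ to $k+1$ at rate $\lambda_k$. While the chain is at level $k$, the register evolves under $\mathcal A(b_k)$.

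Let $D$ be a positive integer and put $M=2(rD+1)$. Set $b_0=0$ and $\lambda_0=1/(\delta T)$. Divide the other even levels, in order, into $r$ groups of $D$ levels. In the $l$th group set $b_k=\alpha_l$ and $\lambda_k=D/t_l$.

Call a passage from level $1$ back to level $0$ an *excursion*, and let $\tilde\Phi$ be the random map that it applies to the register. The time spent in the $l$th group has mean $t_l$ and standard deviation $t_l/\sqrt D$. Removing the odd levels, and then comparing durations, gives
$$
\mathbb E\|\tilde\Phi-\Phi\|\le MR^{-3/2}\|\mathcal A(R)\|+D^{-1/2}\sum_lt_l\|\mathcal A(\alpha_l)\| .
$$
By (4), $\|\mathcal A(R)\|\le\mathrm{poly}\cdot R$. Fix $D$ sufficiently large. For all sufficiently large $R$, the right side is then at most $\delta^3$. Also, by (ii), the mean duration $\bar t$ of an excursion is at most $2\delta^2T$. By Markov's inequality, an excursion is *inaccurate*, meaning $\|\tilde\Phi-\Phi\|>\delta$, with probability at most $\delta^2$.

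Excursions start at rate at most $\lambda_0$, and their holding times are independent of the past. For any initial level we obtain three bounds.

- No excursion starts in $[0,T]$ with probability at most $(\bar t+\delta T)/T\le3\delta$.
- An excursion starts in $[0,T]$ and is unfinished at time $T$ with probability at most $\lambda_0\bar t\le2\delta$.
- An inaccurate excursion starts in $[0,T]$ with probability at most $\lambda_0T\delta^2=\delta$.

Outside these events, the path ends with a complete accurate excursion, followed by a stay at level $0$ of length at most $T$. By (i) and (iii), the register is then within $3\delta$ of $\Psi_0$. ∎

We now derive all the terms of $\mathcal L_1$ from one channel. For $0\le k<M$, put
$$
e_k=k+2Mk^2,\qquad c_0=\sqrt\delta,\qquad c_k=1\ \ (k\ne0),\qquad \eta=\frac{\delta}{C_0M^4},
$$
where $C_0\ge16$ is a large absolute constant. Let $|k\rangle$ be the standard basis of $\mathbb C^M$, and define
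$$
K_c=\operatorname{diag}(e_k)+\eta\,cc^\top .
$$

**Lemma 7.** There exist $w_0,\dots,w_{M-1}\in\mathbb C$ and $M(M-1)+1$ filter atoms $f_\mu$, with parameters $\nu_\mu\in\mathbb R$, $\theta_\mu\in[0,1]$ and $g\ge1$, such that the following holds. The numbers $|w_k|$, $|\nu_\mu|$ and $g$ are poly. For every sufficiently large $\Lambda$, the Lindbladian
$$
\mathcal L_2=-i[\Lambda K_c+H_f,\cdot]+\mathcal D\Big[X+\operatorname{diag}(w_k)+g\sum_\mu f_\mu\Big],
$$
with $H_f=\sum_\mu(\Lambda\nu_\mu+\frac12\theta_\mu g^2)f_\mu^\dagger f_\mu$, $(T,O(\delta))$-generates
$$
\Psi_2=\Psi_0\otimes|0\rangle\langle0|\otimes|\mathbf 0\rangle\langle\mathbf 0| .
$$

*Proof.* *Spectrum.* The differences $e_k-e_j$ with $k\ne j$ are distinct nonzero integers. Indeed, $e_j+e_k$ determines $j+k$ by reduction modulo $2M$. It then determines $j^2+k^2$, and hence the unordered pair $\{j,k\}$.

The eigenvalues of $K_c$ satisfy $0\le E_k-e_k\le\eta M\le1/8$. Hence the numbers $E_k-E_j$ with $k\ne j$, together with $0$, are at least $1/2$ apart.

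Let $\phi_k$ be real normalized eigenvectors with $\phi_k(k)\ge0$. For $j\ne k$,
$$
\phi_k(j)=\frac{\eta c_j\,(c^\top\phi_k)}{E_k-e_j},\qquad |E_k-e_j|\ge\tfrac78 .
$$
Multiplying by $c_j$ and summing gives $c^\top\phi_k=c_k\phi_k(k)(1+O(\eta M))$. It follows that
$$
\phi_k(k)=1-O(\eta^2M),\qquad \phi_k(j)=\frac{\eta c_jc_k}{e_k-e_j}+O(\eta^2M)\quad(j\ne k). \tag{5}
$$

*Matrix elements.* Take $R$ so large that Lemma 6 applies and $|b_k|\le R/2$ for even $k$. Put
$$
\ell_{jk}=\sum_pw_p\,\phi_j(p)\,\phi_k(p).
$$
By (5), the matrix $[\phi_k(p)^2]$ differs from the identity by $O(\eta^2M)$ in the maximum row sum norm. We can therefore solve the equations $\ell_{kk}=b_k$, and the solution satisfies $w_k=b_k+O(\eta^2MR)$. For $j\ne k$, (5) then gives
$$
\ell_{jk}=\frac{\eta c_jc_k(b_j-b_k)}{e_k-e_j}+O(\eta^2MR).
$$
If $j=k+1$ modulo $M$, then $|b_j-b_k|\ge R/2$, $c_jc_k\ge\sqrt\delta$ and $|e_k-e_j|\le3M^3$. For $C_0$ large, we obtain
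$$
|\ell_{k+1,k}|\ge\frac{\eta\sqrt\delta}{12M^3}\,R .
$$
The rates $\lambda_k$ grow at most like $R^{3/2}$. We can thus fix $R=\mathrm{poly}$ such that $\lambda_k\le\frac12|\ell_{k+1,k}|^2$ for all $k$.

*Filters.* The index $\mu$ runs over $0$ and the ordered pairs $(j,k)$ with $j\ne k$. Put
$$
\begin{aligned}
Y_0&=X+\sum_kb_k|\phi_k\rangle\langle\phi_k|, & \nu_0&=0,\\
Y_{jk}&=\ell_{jk}|\phi_j\rangle\langle\phi_k|, & \nu_{jk}&=E_k-E_j .
\end{aligned}
$$
Set $\theta_0=\theta$. Choose $\theta_{k+1,k}\in(0,1]$ so that
$$
\frac{\theta_{k+1,k}^2}{1+\theta_{k+1,k}^2}\,|\ell_{k+1,k}|^2=\lambda_k ,
$$
and set all other $\theta_{jk}$ to zero. By (3), $\sum_\mu\mathcal G_{\theta_\mu}[Y_\mu]$ has the form $\mathcal L_1$.

The coupling operator of $\mathcal L_2$ is $\sum_\mu L_\mu$, with $L_\mu=Y_\mu+gf_\mu$. For $K=\Lambda(K_c+\sum_\mu\nu_\mu f_\mu^\dagger f_\mu)$ we have $[K,L_\mu]=-\Lambda\nu_\mu L_\mu$. Lemma 3 separates the $L_\mu$ into distinct channels, and Lemma 4 eliminates the filters. Fix $g$ sufficiently large. For all sufficiently large $\Lambda$, we get
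$$
\|e^{T\mathcal L_2}-e^{-iT[K,\cdot]}\mathcal Je^{T\mathcal L_1}\operatorname{tr}_f\|\le\delta .
$$
The projector $\Psi_0\otimes|\phi_0\rangle\langle\phi_0|\otimes|\mathbf 0\rangle\langle\mathbf 0|$ commutes with $K$. By (5), it is within $O(\delta)$ of $\Psi_2$. Lemma 6 completes the proof. ∎

The clock is still an $M$-level system. We replace it by $M$ atoms with lowering operators $d_k$, and identify $|k\rangle$ with the state in which only atom $k$ is excited. Put
$$
\hat m_k=d_k^\dagger d_k,\qquad \hat m=\sum_k\hat m_k,\qquad A=\sum_kc_kd_k,\qquad Z=X+\sum_kw_k\hat m_k+g\sum_\mu f_\mu .
$$
The system must reach the sector $\hat m=1$ from any initial state. We achieve this by weak loss and weaker pumping. A single excitation is protected, because it rests on atom $0$, which is almost lossless. That atom cannot hold a second excitation, so additional excitations are lost.

**Lemma 8.** Put $\gamma=\delta/(TM^2)$, $\beta=\gamma\sqrt\delta$ and $T'=T+M/(\beta\delta)$. Let $\Lambda$ be sufficiently large. Let $0\le W\le\sqrt\Lambda$, and let $V=\sum_kv_kd_k^\dagger$ with
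$$
\beta/16\le\sum_k|v_k|^2\le6\beta. \tag{6}
$$
Then
$$
\mathcal L_3=-i\Big[\Lambda\sum_ke_k\hat m_k+\eta\Lambda A^\dagger A+H_f,\ \cdot\Big]+\mathcal D[Z+W(\hat m-1)]+\gamma\mathcal D[A]+\mathcal D[V]
$$
$(T',O(\sqrt\delta))$-generates $\Psi_2$. The required size of $\Lambda$ does not depend on $W$ or $V$.

*Proof.* Let $\Pi_m$ be the projector onto $\hat m=m$. Write $\langle\cdot\rangle_t$ for expectations under $\mathcal L_3$ from an arbitrary initial state.

*The sector $\hat m=1$.* Omit the last two terms of $\mathcal L_3$. The Hamiltonian and the remaining coupling operator commute with $\hat m$, and the block $\Pi_1\rho\Pi_1$ evolves exactly under $\mathcal L_2$. The omitted terms have norm $O(\gamma M^2)=O(\delta/T)$. Applying (1) and Lemma 7 on the interval $[t-T,t]$ gives
$$
\langle\Pi_1(1-\hat m_0)\rangle_t\le\langle\Pi_1-\Psi_2\rangle_t=O(\delta)\qquad(t\ge T). \tag{7}
$$

*Equation for the excitation number.* Let $h$ be a real function on the integers whose increments have modulus at most $1$. Put $h^\pm=h(\hat m\pm1)-h(\hat m)$. In the Heisenberg picture,
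$$
\mathcal L_3^*h(\hat m)=\gamma A^\dagger A\,h^-+V^\dagger V\,h^+=B_h+\sum_{j\ne k}G_{jk},
$$
where
$$
\begin{aligned}
B_h&=\gamma\sum_kc_k^2\hat m_k\,h^-+\sum_k|v_k|^2(1-\hat m_k)\,h^+,\\
G_{jk}&=d_j^\dagger d_k\,(\gamma c_jc_kh^-+v_j\bar v_kh^+).
\end{aligned}
$$
Each $G_{jk}$ commutes with $\hat m$ and $H_f$, and $\|G_{jk}\|\le4\gamma$.

Put $Y=Z+W(\hat m-1)$. Since $G_{jk}$ commutes with $\hat m$,
$$
\mathcal D[Y]^*G_{jk}=\tfrac12\big(Y^\dagger[G_{jk},Z]+[Z^\dagger,G_{jk}]Y\big).
$$
This expression is only linear in $W$. Also, $\|Z\|$ is poly and does not depend on $\Lambda$. Consequently,
$$
\|\mathcal L_3^*G_{jk}-i\Lambda(e_j-e_k)G_{jk}\|\le4\gamma\big(2\eta\Lambda M^2+\mathrm{poly}\cdot\sqrt\Lambda\big).
$$
Define the Hermitian operator
$$
F_h=h(\hat m)-\sum_{j\ne k}\frac{G_{jk}}{i\Lambda(e_j-e_k)} .
$$
We have $8\eta M^4\le\delta/2$. For sufficiently large $\Lambda$, it follows that
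$$
\|F_h-h(\hat m)\|\le\delta,\qquad \|\mathcal L_3^*F_h-B_h\|\le\gamma\delta. \tag{8}
$$

*Too many excitations.* Take $h(m)=\max(m-1,0)$. Since $\sum_kc_k^2\hat m_k\ge\hat m-1$, we have $B_h\le-\gamma h(\hat m)+6\beta$. By (8),
$$
\tfrac{d}{dt}\langle F_h\rangle_t\le-\gamma\langle F_h\rangle_t+6\beta+2\gamma\delta .
$$
Hence the probability that $\hat m\ge2$ at time $T'$ is at most $Me^{-\gamma T'}+O(\sqrt\delta)=O(\sqrt\delta)$.

*No excitation.* Take $h$ to be the indicator of $m=0$. Then
$$
B_h\le-\tfrac{\beta}{16}\Pi_0+\gamma\delta+\gamma\Pi_1(1-\hat m_0).
$$
By (7) and (8),
$$
\tfrac{d}{dt}\langle F_h\rangle_t\le-\tfrac{\beta}{16}\langle F_h\rangle_t+O(\gamma\delta)\qquad(t\ge T).
$$
Hence $\langle\Pi_0\rangle_{T'}\le2e^{-M/(16\delta)}+O(\gamma\delta/\beta)=O(\sqrt\delta)$.

Thus $\langle\Pi_1\rangle_{T'}\ge1-O(\sqrt\delta)$, and (7) gives the claim. ∎

We can now prove the main result. The last step uses the free parameter $W$ to combine the three channels of $\mathcal L_3$ into one decay operator.

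**Theorem 1.** Let $\psi$ be prepared from $|0\rangle^{\otimes n}$ by $s$ single-qubit and CNOT gates, and let $0<\epsilon\le1/16$. There is a system of $N$ atoms subject to ① and ②, with $|\Delta_j|,|\Omega_j|,g_j\le1$, that $(T_*,\epsilon)$-generates
$$
|\psi\rangle\langle\psi|\otimes|\chi\rangle\langle\chi| ,
$$
where $\chi$ is a product state of the $N-n$ auxiliary atoms. Both $N$ and $T_*$ are bounded by a fixed polynomial in $n$, $s$ and $1/\epsilon$.

In particular, the steady state is unique and has fidelity at least $1-\epsilon$ with $\psi\otimes\chi$. From any initial state, the trace norm distance to it at time $t$ is at most $2^{1-\lfloor t/T_*\rfloor}$.

*Proof.* Let $\delta$ be a small constant multiple of $\epsilon^2$, and take the objects of Lemmas 5–8. Define $\theta_*$, $U>0$, $W>0$ and $v_k$ by
$$
\theta_*=\frac{\gamma}{2\eta\Lambda},\qquad U^2=\frac{\gamma(1+\theta_*^2)}{\theta_*^2},\qquad W^4=\frac{16U^2\beta}{\sum_kc_k^{-2}},\qquad v_k=-\frac{(W+w_k)^2}{4Uc_k}.
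$$
For large $\Lambda$ we have $\theta_*\le1$, and hence $4\eta^2\Lambda^2\le\gamma U^2\le8\eta^2\Lambda^2$. It follows that $\sqrt\Lambda/\mathrm{poly}\le W\le\sqrt\Lambda$.

Fix $\Lambda$ so large that Lemma 8 applies and $W\ge2\max_k|w_k|$. Then $|W+w_k|^4/W^4$ lies between $1/16$ and $81/16$, so (6) holds. By (3),
$$
\mathcal G_{\theta_*}[UA]=\gamma\mathcal D[A]-i\eta\Lambda[A^\dagger A,\cdot]. \tag{9}
$$

Add one more filter atom $f_*$, so that $N=n+M^2+3$. Define the system by
$$
\begin{aligned}
H&=\sum_k(\omega+\Lambda e_k)\hat m_k+H_f+\big(\omega+\tfrac12\theta_*g_*^2\big)f_*^\dagger f_*,\\
L&=\big(Z+W(\hat m-1)\big)+\big(UA+g_*f_*\big)+V .
\end{aligned}\tag{10}
$$

First we check the constraints. The Hamiltonian is a sum of single-atom terms. Apart from the constant $-W$, so is $L$. On each register atom and each filter atom, the term in $L$ is a positive multiple of the lowering operator. On clock atom $k$, it is
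$$
(W+w_k)\hat m_k+Uc_kd_k+v_kd_k^\dagger=\frac{W+w_k}{2}+\begin{bmatrix}-\frac{W+w_k}{2}&Uc_k\\[2pt] v_k&\frac{W+w_k}{2}\end{bmatrix}.
$$
The matrix is nonzero and traceless, and its determinant vanishes by the choice of $v_k$. It is therefore nilpotent. By Remark 1, the system satisfies ① and ② after a change of basis on each clock atom. No change of basis is made on the target atoms.

Next we check the dynamics. Put $K=\omega(\hat m+f_*^\dagger f_*)$. The three summands of $L$ in (10) have frequencies $0$, $\omega$ and $-\omega$ with respect to $K$, and $H-K$ commutes with $K$. Lemma 3 separates them into three channels. Lemma 4 then eliminates $f_*$ and replaces the second channel by (9). The resulting Lindbladian is $\mathcal L_3$. Choosing $g_*$, and then $\omega$, sufficiently large gives
$$
\|e^{T'\mathcal L}-e^{-iT'[K,\cdot]}\mathcal Je^{T'\mathcal L_3}\operatorname{tr}_{f_*}\|\le\delta .
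$$
The projector $\Psi_2\otimes|0\rangle\langle0|$ commutes with $K$, and it has the form stated in the theorem. By Lemma 8, it is generated at time $T'$ with error $O(\sqrt\delta)$. This is at most $\epsilon$ by the choice of $\delta$.

All parameters are poly. Dividing $\mathcal L$ by a factor of size poly makes them at most $1$ in modulus, and multiplies $T'$ by the same factor. Lemma 2 gives the remaining statements. ∎

Every mixed state has a purification, and every pure state is prepared by some circuit, possibly of exponential size. This gives the following corollary.

**Corollary 1.** The $n$-atom marginals of unique steady states of systems subject to ① and ② are dense in the set of all $n$-qubit states.

**Corollary 2.** The following promise problem is BQP-complete. The input is a system subject to ① and ②, whose parameters have rational real and imaginary parts and modulus at most $1$, together with a time $t$ written in unary. The atoms start in $|0\rangle^{\otimes N}$. Decide whether $\langle\hat n_1\rangle_t\ge2/3$ or $\langle\hat n_1\rangle_t\le1/3$.

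The problem remains BQP-hard under the additional promise that there is a unique steady state, within trace norm distance $1/10$ of the state at time $t$.

*Proof.* Cleve and Wang [19] give a polynomial-time quantum algorithm for Lindblad evolution when the Hamiltonian and the coupling operators are linear combinations of polynomially many Pauli operators with bounded coefficients. Hence the problem is in BQP.

For hardness, take a circuit over a fixed finite gate set whose first qubit is $1$ with probability at least $0.9$ or at most $0.1$. Apply Theorem 1 with a small constant $\epsilon$. The parameters are obtained from explicit formulas, the diagonalization of $K_c$, and the inversion of a matrix close to the identity. The eigenvalues of $K_c$ are at least $7/8$ apart, so all parameters can be computed to inverse polynomial precision in polynomial time. By (1), rounding them to sufficient precision increases the error by at most $\epsilon$. Lemma 2 and its proof give the additional promise. ∎

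The next theorem shows that the error in Theorem 1 cannot be zero in general. It is the counterpart, for atoms, of the pairing restriction in [8].

**Theorem 2.** Suppose that a system subject to ① and ② has a unique steady state, and that this state is pure. Then it is a tensor product of one-atom and two-atom states.

*Proof.* The operator $L$ is nilpotent. By Lemma 1, $H$ has exactly one eigenvector $\xi$ in $\ker L$, up to a scalar.

Let $I=\{j:\Omega_j=0\}$, and let $J$ be its complement. Let $H_J$ and $L_J$ be the parts of $H$ and $L$ acting on $J$. Write $\xi=\sum_x|x\rangle_I\otimes\xi_x$, and choose $x$ with the largest number of excitations such that $\xi_x\ne0$. The $x$ components of the equations for $\xi$ show that $\xi_x$ is an eigenvector of $H_J$ in $\ker L_J$. Conversely, any such vector $\phi$ gives a steady state $|0\cdots0\rangle_I\otimes\phi$. Thus $\xi=|0\cdots0\rangle_I\otimes\phi$, and $\phi$ is the only such vector up to a scalar.

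Let $\mathfrak g\subseteq\bigoplus_{j\in J}\mathfrak{sl}_2(\mathbb C)$ be the complex Lie algebra generated by $L_J$ and the traceless part of $H_J$. Since $g_j$ and $\Omega_j$ are nonzero for $j\in J$, it projects onto every summand. Its radical therefore projects to zero in every summand, so $\mathfrak g$ is semisimple.

Each projection is an isomorphism on exactly one simple ideal of $\mathfrak g$, and it vanishes on the others. This partitions $J$ into classes, one for each simple ideal. Each ideal acts as the spin-$\frac12$ representation on every atom of its class, and trivially on the other atoms.

The line $\mathbb C\phi$ is invariant under $\mathfrak g=[\mathfrak g,\mathfrak g]$, so $\mathfrak g\phi=0$. Conversely, every nonzero vector annihilated by $\mathfrak g$ is an eigenvector of $H_J$ in $\ker L_J$. The space of annihilated vectors is therefore one dimensional. It is the tensor product of the singlet spaces of the classes. The singlet space of $k$ spins has dimension $0$ for odd $k$, dimension $1$ for $k=2$, and dimension at least $2$ for even $k\ge4$. Hence every class has two atoms, and $\phi$ is a product over the classes. ∎

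## 5. Examples

**Example 1.** Pairs do occur in exact steady states. Take
$$
H=\Delta(\hat n_1-\hat n_2)+\Omega(\sigma_1^x+\sigma_2^x),\qquad L=a_1+a_2,
$$
with $\Delta$ and $\Omega$ real and nonzero. The entangled vector $\Delta|00\rangle+\Omega(|01\rangle-|10\rangle)$ is annihilated by both $H$ and $L$. This is the known dimer state [10, 11]. As in [8], the two members of the pair have opposite detunings.

**Example 2.** Let $\psi$ be the GHZ state of $n\ge3$ qubits, or the cluster state of a square lattice with $n\ge4$ sites. These states do not factor across any bipartition. By Theorem 2, neither can be a tensor factor of a unique pure steady state, whatever the number of auxiliary atoms. On the other hand, both are prepared by $O(n)$ gates. By Theorem 1, both are generated with fidelity $1-\epsilon$, with a number of atoms and a convergence time polynomial in $n$ and $1/\epsilon$.

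**Example 3.** As in [8], consider additional thermal noise. Give each atom in Theorem 1 the extra coupling operators $\sqrt{\gamma_{\rm th}(\bar n+1)}\,a_j$ and $\sqrt{\gamma_{\rm th}\bar n}\,a_j^\dagger$. By (1), the fidelity at every time $t\ge T_*$ is at least
$$
1-\epsilon-2NT_*\gamma_{\rm th}(2\bar n+1).
$$
A sufficiently small inverse polynomial noise rate is therefore tolerated, and its effect does not accumulate in time.

## 6. Conclusion

We have studied two-level atoms with a static non-interacting Hamiltonian and a single collective decay channel. A unique steady state that is exactly pure contains at most pairwise entanglement, as in the linear systems of [8]. With auxiliary atoms and an arbitrarily small error, the same model generates every multi-qubit state, and it is as powerful as a quantum computer.

The construction uses many widely separated frequency scales, and the polynomials in Theorem 1 have high degree. It shows what the two constraints permit, but it is not an experimental proposal. It would be useful to find small systems for particular targets, such as GHZ states.

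The proof also uses unequal couplings $g_j$ in an essential way. We do not know whether Corollary 2 remains true when all couplings are equal.
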